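# The Price of Robustness in Multiclass Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every learnable binary concept class remains learnable under adversarial test-time perturbations, with the same sample complexity up to constants. We settle the corresponding question for multiclass classification. Let $d$ be the DS dimension, which characterizes standard learnability.

1. If each input has at most $M$ perturbations, the worst-case robust sample complexity in the realizable setting is $\Theta\big((d\log M+\log(1/\delta))/\epsilon\big)$.
2. For Euclidean balls in $\mathbb R^p$, $p\ge4$, with a small tolerance $\gamma$ in the radius, it is $\Theta\big((dp\log(1/\gamma)+\log(1/\delta))/\epsilon\big)$.
3. Without tolerance, there is a class of DS dimension $1$ on $\mathbb R^4$ that no algorithm learns robustly.

Thus multiclass learnability does not imply robust learnability. The upper bounds are reductions that inflate each example to the set of its perturbations, following Attias, Hanneke and Ramaswami (2025). The lower bounds all come from one elementary construction over $\mathbb F_2$.

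## 1 Introduction

A predictor is adversarially robust on an example if it labels every allowed perturbation of that example correctly. A basic question in learning theory is how much additional data this requirement costs. For binary classification the answer is now known. Montasser, Hanneke and Srebro (2019) showed that every class of finite VC dimension is robustly learnable against every adversary. Montasser (2026) and Hanneke and Shaeiri (2026) then showed that the standard sample complexity suffices, up to a constant factor, however many perturbations are allowed.

In multiclass classification, a class is learnable exactly when its DS dimension is finite (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022). This dimension also determines the optimal sample complexity (Pabbaraju, 2026). The binary robust learners do not extend to all such classes. They aggregate empirical risk minimizers and rely on uniform convergence, which can fail for a learnable multiclass class. To our knowledge, it has remained open whether finite DS dimension implies robust learnability, and whether the number of perturbations must enter the sample complexity at all.

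Our starting point is the method of Attias, Hanneke and Ramaswami (2025) for reducing one sample compression problem to another. They *inflate* an example into the set of all simpler constraints that it imposes, solve the simpler problem, and translate the solution back. Inflating to $M$ perturbations costs them a factor of $\log M$, which they remove when the underlying scheme is stable. For a class of DS dimension $d$, their argument can be applied to the logarithmic-size compression schemes that boosting provides. This leads to a robust sample complexity of $\widetilde O(d\log^2M/\epsilon)$.

In this paper we determine the exact cost of this inflation for multiclass learning. One factor of $\log M$ suffices, and no algorithm can avoid it.

### 1.1 Our Results

Throughout, $\mathcal C\subseteq\mathcal Y^{\mathcal X}$ has DS dimension at most $d$. All lower bounds hold against randomized, improper learners.

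**Finite perturbation sets (Section 3).** Suppose each input has at most $M\ge2$ perturbations.

- We reduce robust learning to standard learning, with sample complexity $O\big((d\log M+\log(1/\delta))/\epsilon\big)$ (Theorem 3.1).
- We prove a matching lower bound for every $d$ and $M$ (Theorem 3.2).
- If $\mathcal C$ has finite graph dimension, inflating the labels as well removes the dependence on $M$ (Theorem 3.6). With finitely many labels and unrestricted $M$, the worst-case cost of robustness is a factor between $\sqrt{\log|\mathcal Y|}$ and $\log|\mathcal Y|$ (Corollary 3.7). We leave this gap open.
- The upper bound extends to agnostic learning, with additional logarithmic factors (Theorem 3.9).

**Euclidean perturbations (Section 4).** Suppose the perturbation sets are balls of a fixed radius in $\mathbb R^p$, with $p\ge4$.

- If the target is robust at a radius larger by a factor $1+\gamma$, the cost of robustness is a factor $\Theta(p\log(1/\gamma))$ (Theorem 4.1).
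- For $\gamma=0$, a countable class of DS dimension $1$ on $\mathbb R^4$ is not robustly learnable (Theorem 4.2). The same separation holds for realizable regression (Corollary 4.3).

### 1.2 Other Related Work

Finite perturbation sets were studied by Feige, Mansour and Schapire (2015), who maintain multiplicative weights on the perturbations of each example. Attias, Kontorovich and Mansour (2022) gave multiclass bounds in this model, which depend on the graph dimension and on $M$. Montasser, Hanneke and Srebro (2020) boost a standard learner on the inflated sample, assuming that its outputs form a VC class. Our reduction uses the per-example weights of Feige et al., with fresh data in each round as in boosting by filtering (Freund, 1995). It therefore needs no assumption on the outputs of the learner.

Xu and Liu (2022) bounded robust multiclass sample complexity by adversarial versions of the graph and Natarajan dimensions, which depend on the adversary. Learning with tolerance is due to Ashtiani, Pathak and Urner (2023). Their binary bounds contain a factor $p\log(1/\gamma)$, which the 2026 results above show to be unnecessary. We show that it is necessary in multiclass learning.

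Our lower bounds borrow three ingredients. Giving each concept a private label goes back to the Cantor classes in Daniely and Shalev-Shwartz (2014), and Pabbaraju (2024) used it to turn partial concept classes into multiclass ones. Our parity constraint is the box of Popescu and Rohrlich (1994), and its unsatisfiability is the argument behind the CHSH inequality (Clauser et al., 1969). The Euclidean realization uses Lenz's configuration of two orthogonal circles (see Erdős, 1960). A related construction is that of pseudo-cubes without squares (Brukhim et al., 2022). We only need to exclude squares of conflicting examples, and this permits a much smaller, explicit class.

## 2 Preliminaries

A *perturbation function* $\mathcal U:\mathcal X\to2^{\mathcal X}$ satisfies $x\in\mathcal U(x)$. For a distribution $P$ on $\mathcal X\times\mathcal Y$ and a predictor $h$, let
$$
L_P(h)=\Pr_{(x,y)\sim P}[h(x)\ne y],\qquad
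L_P^{\mathcal U}(h)=\Pr_{(x,y)\sim P}[\exists z\in\mathcal U(x):h(z)\ne y].
$$
We call $P$ *realizable* if $L_P(c)=0$ for some $c\in\mathcal C$, and *$\mathcal U$-realizable* if $L^{\mathcal U}_P(c)=0$ for some $c\in\mathcal C$. The upper bounds are stated under the usual measurability conventions. The lower bounds use only finitely supported distributions.

**Definition 2.1 (Robust Sample Complexity).** Let $\mathcal U(x)\subseteq\mathcal V(x)$ for all $x$. Define $m_{\mathcal C}^{\mathcal U,\mathcal V}(\epsilon,\delta)$ as the least $m$ for which some learner has the following guarantee. For every $\mathcal V$-realizable $P$, given $m$ independent examples from $P$, it outputs $h\in\mathcal Y^{\mathcal X}$ with $L_P^{\mathcal U}(h)\le\epsilon$, with probability at least $1-\delta$.

We write $m_{\mathcal C}^{\mathcal U}$ when $\mathcal V=\mathcal U$. The class is *robustly learnable* if $m_{\mathcal C}^{\mathcal U}(\epsilon,\delta)<\infty$ for all $\epsilon,\delta>0$.

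**Definition 2.2 (DS Dimension; Daniely and Shalev-Shwartz, 2014).** A nonempty finite set $B\subseteq\mathcal Y^k$ is a *pseudo-cube* if, for every $v\in B$ and $i\in[k]$, some $v'\in B$ differs from $v$ exactly in coordinate $i$. The dimension $d_{\rm DS}(\mathcal C)$ is the largest $k$ such that the restriction of $\mathcal C$ to some $k$ points contains a pseudo-cube.

The projection of a pseudo-cube onto any nonempty set of coordinates is again a pseudo-cube.

**Definition 2.3 (Graph Dimension).** The graph dimension $d_{\rm G}(\mathcal C)$ is the VC dimension of the class of functions $(x,y)\mapsto\mathbb 1[c(x)=y]$, $c\in\mathcal C$.

We use two known theorems, only for the upper bounds.

**Theorem 2.4 (Multiclass Learning; Pabbaraju, 2026, with Aden-Ali et al., 2023).** There is a universal constant $K$ such that every class of DS dimension at most $d$, where $d\ge1$, has a learner $A$ satisfying
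$$
\Pr_{S\sim Q^m}\Big[L_Q(A(S))>\frac{K(d+u)}{m}\Big]\le e^{-u}
$$
for all realizable $Q$, all $m\ge1$ and all $u>0$.

**Theorem 2.5 (Robust Binary Learning; Montasser, 2026; Hanneke and Shaeiri, 2026).** For every binary class $\mathcal H$ of VC dimension at most $d$, where $d\ge1$, and every $\mathcal U$,
$$
m_{\mathcal H}^{\mathcal U}(\epsilon,\delta)=O\Big(\frac{d+\log(1/\delta)}{\epsilon}\Big).
$$

## 3 Robust Learning with Finite Perturbation Sets

In this section we reduce robust multiclass learning to standard multiclass learning. As in Attias et al. (2025, Section 5), an example $(x,y)$ is inflated to $\{(z,y):z\in\mathcal U(x)\}$. A compression scheme pays $\log M$ bits to name each inflated point that it keeps. We avoid this payment by selecting the point according to a rule fixed before the example is drawn. The only remaining cost is the number of rounds.

**Theorem 3.1 (Reducing Robust Multiclass Learning to Standard Learning).** Let $d\ge1$ and $M\ge2$. If $d_{\rm DS}(\mathcal C)\le d$ and $|\mathcal U(x)|\le M$ for every $x$, then
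$$
m_{\mathcal C}^{\mathcal U}(\epsilon,\delta)=O\Big(\frac{d\log M+\log(1/\delta)}{\epsilon}\Big).
$$

**Proof.** Let $P$ be $\mathcal U$-realizable, and let $A$ be the learner of Theorem 2.4. Put $T=\lceil4\log_2M\rceil$, and split the sample into $T$ batches of size $m_1$. We build predictors $h_1,\dots,h_T$ in order. Define
$$
k_t(z,y)=|\{\tau\le t:h_\tau(z)\ne y\}|,\qquad
\Phi_t(x,y)=\sum_{z\in\mathcal U(x)}2^{k_t(z,y)}.
$$

**Inflation:** In round $t$, replace each example $(x,y)$ of batch $t$ by $(z,y)$, where $z\in\mathcal U(x)$ is drawn independently with probability $2^{k_{t-1}(z,y)}/\Phi_{t-1}(x,y)$. Let $h_t$ be the output of $A$ on the new batch. Given the earlier rounds, this batch is an i.i.d. sample from a distribution $Q_t$. Any concept with zero robust error on $P$ has zero error on $Q_t$, so $Q_t$ is realizable.

**Reconstruction:** Output the pointwise plurality vote $h$ of $h_1,\dots,h_T$.

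To bound the robust error of $h$, put
$$
e_t(x,y)=\sum_{z\in\mathcal U(x)}\frac{2^{k_{t-1}(z,y)}}{\Phi_{t-1}(x,y)}\,\mathbb 1[h_t(z)\ne y].
$$
Then $\Phi_t=(1+e_t)\Phi_{t-1}$ and $\mathbb E_{(x,y)\sim P}\,e_t(x,y)=L_{Q_t}(h_t)$.

Suppose $h(z)\ne y$ for some $z\in\mathcal U(x)$. Then $k_T(z,y)\ge T/2$, and hence
$$
2^{T/2}\le\Phi_T(x,y)\le M\exp\Big(\sum_te_t(x,y)\Big)\le2^{T/4}\exp\Big(\sum_te_t(x,y)\Big).
$$
It follows that $\sum_te_t(x,y)\ge(T\ln2)/4\ge T/6$. By Markov's inequality,
$$
L_P^{\mathcal U}(h)\le\frac6T\sum_{t=1}^TL_{Q_t}(h_t).\tag{1}
$$

Let $\xi_t=\max\{0,\ m_1L_{Q_t}(h_t)/K-d\}$. Given the earlier rounds, Theorem 2.4 gives $\Pr[\xi_t>u]\le e^{-u}$, and therefore $\mathbb E\,e^{\xi_t/2}\le2$. Consequently $\mathbb E\exp(\frac12\sum_t\xi_t)\le2^T$. With probability at least $1-\delta$ we thus have $\sum_t\xi_t\le2T+2\ln(1/\delta)$. On this event, (1) gives
$$
L_P^{\mathcal U}(h)\le\frac{6K\big(T(d+2)+2\ln(1/\delta)\big)}{m_1T}.
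$$
Take the least $m_1$ for which the right side is at most $\epsilon$. The total sample size $m_1T$ is as claimed. $\blacksquare$

### 3.1 A Matching Lower Bound

**Theorem 3.2 (The Factor $\log M$ Is Necessary).** For all integers $d\ge1$ and $M\ge2$, there are a finite class $\mathcal C$ with $d_{\rm DS}(\mathcal C)\le d$ and a perturbation function with $|\mathcal U(x)|\le M$ such that, for all $\epsilon\le1/8$ and $\delta\le1/4$,
$$
m_{\mathcal C}^{\mathcal U}(\epsilon,\delta)\ge\max\Big\{\frac{d\log_2M}{32\epsilon},\ \frac{\ln(1/\delta)}{8\epsilon}\Big\}.
$$

We describe the construction in a form that also covers Section 4. For $n\ge1$, let
$$
\Omega_n=\Big\{(s,a):\ s\in\mathbb F_2^n,\ \ a=(a_{ij})_{i\ne j}\in\mathbb F_2^{n(n-1)},\ \ a_{ij}+a_{ji}=s_is_j\ \text{ for all }i\ne j\Big\}.\tag{2}
$$
This set has $2^{n(n+1)/2}$ elements. Write $A_i=\mathbb F_2^{[n]\setminus\{i\}}$ and $a_i=(a_{ij})_{j\ne i}\in A_i$.

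An element $(s,a)$ will specify $n$ examples, of which the $i$th reveals $(s_i,a_i)$. Equation (2) serves two purposes. It keeps the DS dimension small, and it allows any one $s_i$ to be flipped without changing the other $n-1$ examples.

**Definition 3.3 (Layout).** Let $\mathcal U(x)\subseteq\mathcal V(x)$ for all $x$. An *$(n,d)$-layout* for $(\mathcal U,\mathcal V)$ consists of a partition $\mathcal X=\mathcal X_0\cup\dots\cup\mathcal X_d$, a point $x_0$ with $\mathcal V(x_0)\subseteq\mathcal X_0$, and points
$$
x_{t,i,b,\alpha}\qquad(t\in[d],\ i\in[n],\ b\in\mathbb F_2,\ \alpha\in A_i).
$$
Writing $U_{t,i,b,\alpha}=\mathcal U(x_{t,i,b,\alpha})$ and $V_{t,i,b,\alpha}=\mathcal V(x_{t,i,b,\alpha})$, we require:

- **(L1)** $V_{t,i,b,\alpha}\subseteq\mathcal X_t$, and two of these sets with different $i$ are disjoint.
- **(L2)** $U_{t,i,0,\alpha}\cap U_{t,i,1,\beta}\ne\varnothing$ for all $t,i,\alpha,\beta$.
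- **(L3)** For fixed $t,i$, the sets $V_{t,i,0,\alpha}\cap V_{t,i,1,\beta}$ are disjoint for different pairs $(\alpha,\beta)$.

The *class of the layout* has label space $\{0,1\}\sqcup\Omega_n$, and one concept $c_\omega$ for each $\omega=(\omega_1,\dots,\omega_d)\in\Omega_n^d$. It equals $0$ on $\mathcal X_0$. For $z\in\mathcal X_t$ with $t\ge1$, and $\omega_t=(s,a)$, it is
$$
c_\omega(z)=
\begin{cases}
s_i&\text{if }z\in V_{t,i,s_i,a_i}\text{ for some }i,\\
\omega_t&\text{otherwise.}
\end{cases}\tag{3}
$$
By (L1), at most one $i$ qualifies. We call the labels in $\Omega_n$ *private*.

**Lemma 3.4 (Small DS Dimension).** The class of an $(n,d)$-layout has DS dimension at most $d$.

**Proof.** Suppose its restriction to $d+1$ points contains a pseudo-cube. None of the points lies in $\mathcal X_0$, where all concepts agree. Hence two of them, $z$ and $z'$, lie in the same $\mathcal X_t$. Project onto these two points to obtain a pseudo-cube $B\subseteq\mathcal Y^2$.

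A private label at either point determines $\omega_t$, and therefore determines the label at the other point. A vector containing a private label thus has no neighbor in the other coordinate. So $B\subseteq\{0,1\}^2$, and since $B$ is a pseudo-cube, $B=\{0,1\}^2$.

The point $z$ receives both labels $0$ and $1$. By (3) and (L1), there are $i$ and $\alpha^0,\alpha^1\in A_i$ with
$$
z\in V_{t,i,0,\alpha^0}\cap V_{t,i,1,\alpha^1}.
$$
By (L1) and (L3), $z$ lies in no other set $V_{t,i',b,\alpha}$. Writing $\omega_t=(s,a)$, we obtain for $b\in\{0,1\}$
$$
c_\omega(z)=b\ \Longrightarrow\ s_i=b\ \text{ and }\ a_i=\alpha^b.
$$
In the same way, there are $j$ and $\beta^0,\beta^1\in A_j$ such that $c_\omega(z')=b'$ implies $s_j=b'$ and $a_j=\beta^{b'}$.

Since $(0,1)\in B$, we have $i\ne j$. Apply (2) to a concept realizing each $(b,b')\in B$. This gives
$$
\alpha^b_j+\beta^{b'}_i=bb'\qquad\text{for all }b,b'\in\mathbb F_2.
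$$
Add the four equations. Each term on the left occurs twice, while the right sides sum to $1$. This is a contradiction. $\blacksquare$

**Lemma 3.5 (Large Robust Sample Complexity).** Let $\mathcal C$ be the class of an $(n,d)$-layout. For all $\epsilon\le1/8$ and $\delta\le1/4$,
$$
m_{\mathcal C}^{\mathcal U,\mathcal V}(\epsilon,\delta)\ge\max\Big\{\frac{dn}{32\epsilon},\ \frac{\ln(1/\delta)}{8\epsilon}\Big\}.
$$

**Proof.** For $\omega_t=(s,a)$, define the example $E_{t,i}(\omega)=(x_{t,i,s_i,a_i},\,s_i)$. Let $P_\omega$ put mass $8\epsilon/(dn)$ on each $E_{t,i}(\omega)$, and the remaining mass on $(x_0,0)$. By (3), $L^{\mathcal V}_{P_\omega}(c_\omega)=0$.

For each $(t,i)$, let $F_{t,i}$ be the map that changes only $\omega_t=(s,a)$, by
$$
s_i\mapsto s_i+1,\qquad a_{ij}\mapsto a_{ij}+s_j\quad(j\ne i).
$$
It preserves (2), because $(a_{ij}+s_j)+a_{ji}=(s_i+1)s_j$. It is therefore an involution of $\Omega_n^d$ without fixed points, and it has two properties.

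- It changes no example other than $E_{t,i}$, since it leaves $(s_j,a_j)$ unchanged for every $j\ne i$.
- No predictor is $\mathcal U$-robustly correct on both $E_{t,i}(\omega)$ and $E_{t,i}(F_{t,i}\omega)$. Their labels differ, and their perturbation sets meet by (L2).

Draw $\omega$ uniformly. Generate a sample of size $m$ from $P_\omega$ by first drawing the indices of its examples, which are independent of $\omega$. Condition on these indices and on the learner's randomness. If $(t,i)$ does not occur, the learner returns the same predictor for $\omega$ and $F_{t,i}\omega$. It therefore makes a robust error on $E_{t,i}(\omega)$ with conditional probability at least $1/2$.

Suppose $m\le dn/(32\epsilon)$. Each index $(t,i)$ is then absent with probability at least $3/4$. Let $Z\in[0,1]$ be the fraction of the $dn$ examples on which the output makes a robust error. Then $\mathbb EZ\ge3/8$, so
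$$
\Pr[Z>1/8]\ge\frac{3/8-1/8}{7/8}=\frac27>\delta.
$$
The robust error is at least $8\epsilon Z$. Hence, for some fixed $\omega$, it exceeds $\epsilon$ with probability greater than $\delta$.

For the second bound, put mass $2\epsilon$ on $E_{1,1}(\omega)$ and the rest on $(x_0,0)$. By the same argument, the robust error exceeds $\epsilon$ with probability at least $\frac12(1-2\epsilon)^m\ge\frac12e^{-4\epsilon m}$. A successful learner thus needs
$$
m\ge\frac{\ln(1/(2\delta))}{4\epsilon}\ge\frac{\ln(1/\delta)}{8\epsilon}.\qquad\blacksquare
$$

**Proof of Theorem 3.2.** Let $n=1+\lfloor\log_2(M-1)\rfloor$, so that $n\ge\log_2M$ and $2^{n-1}+1\le M$. Put $\mathcal X_0=\{x_0\}$. Let $\mathcal X_t$ consist of distinct points $x_{t,i,b,\alpha}$, together with a square grid of points $z_{t,i,\alpha^0,\alpha^1}$ for each $i$, where $\alpha^0,\alpha^1\in A_i$. Define
$$
\mathcal U(x_{t,i,b,\alpha})=\{x_{t,i,b,\alpha}\}\cup\{z_{t,i,\alpha^0,\alpha^1}:\alpha^b=\alpha\},
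$$
and $\mathcal U(z)=\{z\}$ at all other points. Thus examples labeled $0$ inflate to rows, and examples labeled $1$ inflate to columns. Every perturbation set has size at most $M$, and
$$
U_{t,i,0,\alpha}\cap U_{t,i,1,\beta}=\{z_{t,i,\alpha,\beta}\}.
$$
This is an $(n,d)$-layout for $(\mathcal U,\mathcal U)$. Apply Lemmas 3.4 and 3.5. $\blacksquare$

### 3.2 Additional Assumption: Finite Graph Dimension

The dependence on $M$ disappears when the graph dimension is finite. To see this, we combine the inflation of perturbations with the inflation of labels from Attias et al. (2025, Section 3).

**Theorem 3.6 (Reducing Robust Multiclass Learning to Robust Binary Learning).** If $1\le d_{\rm G}(\mathcal C)<\infty$, then for every $\mathcal U$,
$$
m_{\mathcal C}^{\mathcal U}(\epsilon,\delta)=O\Big(\frac{d_{\rm G}(\mathcal C)+\log(1/\delta)}{\epsilon}\Big).
$$

**Proof.** On $\mathcal X\times\mathcal Y\times\mathcal Y$, consider the binary concepts $g_c(x,y,y')=\mathbb 1[c(x)=y']$. They ignore the middle coordinate, so their VC dimension is $d_{\rm G}(\mathcal C)$. Define
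$$
\mathcal U'(x,y,y')=
\begin{cases}
\mathcal U(x)\times\mathcal Y\times\{y\}&\text{if }y'=y,\\
\mathcal U(x)\times\mathcal Y\times(\mathcal Y\setminus\{y\})&\text{if }y'\ne y.
\end{cases}
$$
Fix a label $y_0$, and for every $y$ fix a label $\bar y\ne y$.

**Inflation:** Replace each example $(x,y)$ by $((x,y,y),1)$ or by $((x,y,\bar y),0)$, each with probability $1/2$. The resulting distribution $P'$ is $\mathcal U'$-realizable. Use Theorem 2.5 to learn $g$ with $L^{\mathcal U'}_{P'}(g)\le\epsilon/2$.

**Reconstruction:** Let $h(z)$ be the label $y'$ with $g(z,y_0,y')=1$ if there is exactly one, and $y_0$ otherwise.

If $g$ is robustly correct on both replacements of $(x,y)$, then $h=y$ on all of $\mathcal U(x)$. Therefore $L_P^{\mathcal U}(h)\le2L_{P'}^{\mathcal U'}(g)\le\epsilon$. $\blacksquare$

**Corollary 3.7 (Finitely Many Labels).** Let $d\ge1$, $M\ge2$, $|\mathcal Y|\ge4$ and $\epsilon\le1/8$. Consider classes with label space $\mathcal Y$ and DS dimension at most $d$, and perturbation sets of size at most $M$. The worst-case value of $m_{\mathcal C}^{\mathcal U}(\epsilon,1/4)$ lies between
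$$
\Omega\Big(\frac d\epsilon\min\big\{\log M,\sqrt{\log|\mathcal Y|}\big\}\Big)
\quad\text{and}\quad
O\Big(\frac d\epsilon\min\big\{\log M,\log|\mathcal Y|\big\}\Big).
$$

**Proof.** The graph dimension is at most $O(\log|\mathcal Y|)$ times the Natarajan dimension (Ben-David et al., 1995), and the latter is at most the DS dimension. Theorems 3.1 and 3.6 now give the upper bound. For the lower bound, use the layout of Theorem 3.2 with the largest $n$ satisfying $2^{n-1}+1\le M$ and $2+2^{n(n+1)/2}\le|\mathcal Y|$. $\blacksquare$

**Open Problem 3.8.** For unrestricted $M$, is the correct dependence on the number of labels $\sqrt{\log|\mathcal Y|}$, $\log|\mathcal Y|$, or something in between?

### 3.3 Agnostic Robust Learning

The upper bound extends to arbitrary distributions by the compression argument of David, Moran and Yehudayoff (2016), also used by Montasser et al. (2019). We include the proof because our learner is randomized.

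**Theorem 3.9 (Agnostic Robust Multiclass Learning).** Under the assumptions of Theorem 3.1, there is a learner with the following guarantee. For every distribution $P$, given $m\ge2$ examples, with probability at least $1-\delta$ its output satisfies
$$
L_P^{\mathcal U}(h)\le\inf_{c\in\mathcal C}L_P^{\mathcal U}(c)+O\Bigg(\sqrt{\frac{d\log M\,\log(m/\delta)\log m}{m}}\Bigg).
$$

**Proof.** Let $R(\cdot\,;r)$ be the learner of Theorem 3.1 with both parameters equal to $1/200$ and internal randomness $r$, extended arbitrarily to non-realizable samples. It uses $m_0=O(d\log M)$ examples, and its expected robust error on any $\mathcal U$-realizable distribution is at most $1/100$. Put $J=\lceil3\ln(3m/\delta)\rceil$ and $k=m_0J$. We may assume $k\le m/2$, as otherwise the claim is trivial.

Draw independent seeds $r_1,\dots,r_J$. Consider all plurality votes of $R(S_1;r_1),\dots,R(S_J;r_J)$, where each $S_j$ is a sequence of $m_0$ training examples. Output a vote with the least empirical robust error.

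Fix the sample, and let $S'$ be a largest subsample on which one concept is robustly correct. We claim that, with probability at least $1-\delta/3$ over the seeds, some vote is robustly correct on $S'$. This is trivial if $S'$ is empty. Otherwise, start with unit weights on $S'$. In round $j$, draw $S_j$ from the normalized weights, and double the weight of every example on which $R(S_j;r_j)$ makes a robust error. The expected final total weight is at most $m(1.01)^J$. If the vote makes a robust error on $S'$, some weight is at least $2^{J/2}$. This has probability at most $m(1.01/\sqrt2)^J\le\delta/3$, which proves the claim.

Now fix the seeds instead. Each vote is specified by one of $m^k$ index sequences, and is independent of the examples outside that sequence, of which there are at least $m/2$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/3$, every vote has robust error at most its empirical robust error plus $O(\sqrt{k\log m/m})$. Finally, apply Hoeffding's inequality to a fixed concept within $1/m$ of the infimum, with failure probability $\delta/3$. $\blacksquare$

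Theorem 3.2 shows that the factor $d\log M$ is needed here for constant accuracy. We do not know whether it must multiply $1/\epsilon^2$.

## 4 Robust Learning with Euclidean Perturbations

In this section we show that the same costs arise for a standard adversary. Fix $r>0$. For $\gamma\ge0$, let $\mathcal B_\gamma(x)$ be the closed Euclidean ball of radius $(1+\gamma)r$ around $x\in\mathbb R^p$. In learning with *tolerance* $\gamma$, the distribution is $\mathcal B_\gamma$-realizable and the learner is evaluated against $\mathcal B_0$.

**Theorem 4.1 (Optimal Sample Complexity with Tolerance).** Let $d\ge1$, $p\ge4$, $0<\gamma\le1/100$, $\epsilon\le1/8$ and $\delta\le1/4$. The worst-case value of $m_{\mathcal C}^{\mathcal B_0,\mathcal B_\gamma}(\epsilon,\delta)$, over classes on $\mathbb R^p$ of DS dimension at most $d$, is
$$
\Theta\Big(\frac{dp\log(1/\gamma)+\log(1/\delta)}{\epsilon}\Big).
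$$

**Proof.** **Upper bound:** Let $N$ be a maximal $\gamma r$-separated subset of $\mathbb R^p$. Let $\pi$ map each point to a nearest point of $N$, so that $\|\pi(z)-z\|\le\gamma r$. Define
$$
\mathcal U(x)=\{x\}\cup\big(N\cap\mathcal B_\gamma(x)\big).
$$
Comparing volumes gives $|\mathcal U(x)|\le1+(3+2/\gamma)^p$. Every $\mathcal B_\gamma$-realizable distribution is $\mathcal U$-realizable, so Theorem 3.1 yields $h$ with $L_P^{\mathcal U}(h)\le\epsilon$ from the stated number of examples. If $z\in\mathcal B_0(x)$, then $\pi(z)\in\mathcal U(x)$. Hence $L_P^{\mathcal B_0}(h\circ\pi)\le\epsilon$.

**Lower bound:** Lemma A.1 in the appendix provides an $(n,d)$-layout for $(\mathcal B_0,\mathcal B_\gamma)$ with $n\ge p\log_2(1/\gamma)/35$. Apply Lemmas 3.4 and 3.5. $\blacksquare$

### 4.1 Negative Result for Robust Learning without Tolerance

**Theorem 4.2 (Multiclass Learnability Does Not Imply Robust Learnability).** There is a countable class on $\mathbb R^4$, with countably many labels and DS dimension $1$, that is not robustly learnable against Euclidean balls of radius $r$.

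**Proof.** By Lemma A.1, $\mathbb R^4$ contains an $(n,1)$-layout for $(\mathcal B_0,\mathcal B_0)$ for every $n$. These layouts share $x_0$ and the partition $\mathcal X_0\cup\mathcal X_1$, and balls belonging to different layouts are disjoint. Let $\mathcal C_n$ be the class of the $n$th layout, and let $\mathcal C=\bigcup_n\mathcal C_n$. The sets $\Omega_n$ of private labels are disjoint.

Suppose the restriction of $\mathcal C$ to two points contains a pseudo-cube. Both points lie in $\mathcal X_1$. A private label determines the concept, so, as in Lemma 3.4, the pseudo-cube is $\{0,1\}^2$. Within $\mathcal X_1$, a concept of $\mathcal C_n$ takes the values $0$ and $1$ only on the balls of the $n$th layout. The four concepts therefore belong to a single $\mathcal C_n$, contradicting Lemma 3.4. Since $\mathcal C$ has more than one concept, $d_{\rm DS}(\mathcal C)=1$.

A robust learner for $\mathcal C$ also learns every $\mathcal C_n$. Lemma 3.5 gives $m_{\mathcal C}^{\mathcal B_0}(1/8,1/4)\ge n/4$ for every $n$. $\blacksquare$

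Real-valued classes whose fat-shattering dimension is finite at every scale are robustly learnable (Attias and Hanneke, 2023). Learnability in the realizable setting is not enough.

**Corollary 4.3 (Regression).** There is a class of functions $\mathbb R^4\to[0,1]$ that is learnable under the absolute loss in the realizable setting, but is not learnable under the robust loss $\sup_{z\in\mathcal B_0(x)}|h(z)-y|$, even on $\mathcal B_0$-realizable distributions.

**Proof.** In Theorem 4.2, rename the private labels as distinct numbers in $(0,1)$. The class is learnable under the zero-one loss by Theorem 2.4, and hence under the absolute loss. The hard distributions of Lemma 3.5 use only the labels $0$ and $1$. On these distributions, rounding a real-valued predictor at $1/2$ gives a classifier whose robust error is at most twice the expected robust loss. A robust regression learner would thus contradict Lemma 3.5 for large $n$. $\blacksquare$

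**Open Problem 4.4.** Which multiclass classes are robustly learnable against every perturbation function? Finite graph dimension is sufficient. Finite DS dimension is necessary, but not sufficient.

## References

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.
- H. Ashtiani, V. Pathak and R. Urner. Adversarially robust learning with tolerance. ALT, 2023.
- I. Attias and S. Hanneke. Adversarially robust PAC learnability of real-valued functions. ICML, 2023.
- I. Attias, S. Hanneke and A. Ramaswami. Sample compression scheme reductions. ALT, 2025. arXiv:2410.13012.
- I. Attias, A. Kontorovich and Y. Mansour. Improved generalization bounds for adversarially robust learning. JMLR, 2022.
- S. Ben-David, N. Cesa-Bianchi, D. Haussler and P. Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. JCSS, 1995.
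- N. Brukhim, D. Carmon, I. Dinur, S. Moran and A. Yehudayoff. A characterization of multiclass learnability. FOCS, 2022.
- J. Clauser, M. Horne, A. Shimony and R. Holt. Proposed experiment to test local hidden-variable theories. Physical Review Letters, 1969.
- A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.
- O. David, S. Moran and A. Yehudayoff. Supervised learning through the lens of compression. NeurIPS, 2016.
- P. Erdős. On sets of distances of $n$ points in Euclidean space. Publ. Math. Inst. Hungar. Acad. Sci., 1960.
- U. Feige, Y. Mansour and R. Schapire. Learning and inference in the presence of corrupted inputs. COLT, 2015.
- Y. Freund. Boosting a weak learning algorithm by majority. Information and Computation, 1995.
- S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
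- O. Montasser, S. Hanneke and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.
- O. Montasser, S. Hanneke and N. Srebro. Reducing adversarially robust learning to non-robust PAC learning. NeurIPS, 2020.
- C. Pabbaraju. Multiclass learnability does not imply sample compression. ALT, 2024.
- C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv preprint, 2026.
- S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. Foundations of Physics, 1994.
- J. Xu and W. Liu. On robust multiclass learnability. NeurIPS, 2022.

## A Layouts for Euclidean Balls

**Lemma A.1 (Euclidean Layouts).**

1. For $d\ge1$, $p\ge4$ and $0<\gamma\le1/100$, there is an $(n,d)$-layout for $(\mathcal B_0,\mathcal B_\gamma)$ in $\mathbb R^p$ with $n\ge p\log_2(1/\gamma)/35$.
2. For every $n$, there is an $(n,1)$-layout for $(\mathcal B_0,\mathcal B_0)$ in $\mathbb R^4$. These layouts can be chosen with a common $x_0$ and a common partition, so that the balls $V_{1,i,b,\alpha}$ of different layouts are disjoint.

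**Proof.** Rescale so that $r=1/\sqrt2$, and let $0\le\gamma\le1/100$. Put $k=\lfloor p/2\rfloor$, and regard $\mathbb R^k\times\mathbb R^k$ as a subspace of $\mathbb R^p$. Suppose that $\mathbb R^k$ contains $2^{n-1}$ unit vectors with pairwise distances at least $\rho$, where $\rho>0$ and $\rho\ge5\sqrt\gamma$. For each $i$, index these vectors as $v_\alpha$, $\alpha\in A_i$.

Choose points $x_0$ and $o_{t,i}$, for $t\in[d]$ and $i\in[n]$, at pairwise distances at least $10$. Set
$$
x_{t,i,0,\alpha}=o_{t,i}+(v_\alpha,0),\qquad x_{t,i,1,\beta}=o_{t,i}+(0,v_\beta).
$$
Each ball $V_{t,i,b,\alpha}$ lies within distance $2$ of $o_{t,i}$. Let $\mathcal X_0=\mathcal B_\gamma(x_0)$, let $\mathcal X_t$ be the union of the balls with first index $t$, and add all remaining points to $\mathcal X_1$. Then (L1) holds.

Fix $t,i$, and write $x=x_{t,i,0,\alpha}$ and $x'=x_{t,i,1,\beta}$. These points are at distance $\sqrt2=2r$. Their midpoint
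$$
\mu_{\alpha\beta}=o_{t,i}+\tfrac12(v_\alpha,v_\beta)
$$
therefore lies in both balls of radius $r$, which gives (L2).

If $z\in\mathcal B_\gamma(x)\cap\mathcal B_\gamma(x')$, the parallelogram identity gives
$$
2\|z-\mu_{\alpha\beta}\|^2+1=\|z-x\|^2+\|z-x'\|^2\le(1+\gamma)^2.
$$
Thus $\|z-\mu_{\alpha\beta}\|\le\sqrt{3\gamma/2}$. Midpoints of different pairs $(\alpha,\beta)$ are at distance at least $\rho/2>2\sqrt{3\gamma/2}$. This gives (L3). It remains to choose the unit vectors.

For part 1, take $\rho=5\sqrt\gamma\le1/2$. A maximal $\rho$-separated subset of the unit ball of $\mathbb R^{k-1}$ has at least $\rho^{-(k-1)}$ points, by comparison of volumes. The map $u\mapsto\big(u,\sqrt{1-\|u\|^2}\big)$ sends these points to the unit sphere without decreasing distances. We may therefore take
$$
n=1+\lfloor(k-1)\log_2(1/\rho)\rfloor.
$$
For $p\ge4$ we have $k-1\ge p/5$, and for $\gamma\le1/100$ we have $\log_2(1/\rho)\ge\frac17\log_2(1/\gamma)$. Hence $n\ge p\log_2(1/\gamma)/35$.

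For part 2, we have $\gamma=0$ and $k=2$, so any $2^{n-1}$ distinct points of the unit circle will do. Use one point $x_0$, and choose it and the points $o_{1,i}$ of all the layouts at pairwise distances at least $10$. Every layout then has $\mathcal X_0=\mathcal B_0(x_0)$ and $\mathcal X_1=\mathbb R^4\setminus\mathcal X_0$, and balls of different layouts are disjoint. $\blacksquare$
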